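\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}

\title{On the Invariance of Alignment in Deep Linear Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Radhakrishnan, Nichani, Bernstein and Uhler that identifies the datasets on which a deep linear network can stay \emph{aligned} throughout gradient descent. Necessity of their data condition follows from one induction in fixed coordinates. Sufficiency follows from the intermediate value theorem, with no convergence estimates, and holds for every learning rate. The original proof of necessity uses two nondegeneracy assumptions that are not listed in the statement of the theorem. We state them explicitly, assume nothing further, and show by counterexamples that neither can be dropped.
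\end{abstract}

\section{Introduction}

The gradient descent dynamics of a linear network $W_d\cdots W_1$ are nonlinear and couple all of the layers. They become much simpler when adjacent layers share their singular vectors, a property known as \emph{alignment} \cite{JT}.

The main theorem of Radhakrishnan, Nichani, Bernstein and Uhler \cite[Theorem 1]{RNBU} determines when this property can persist from initialization to zero training error. For $d\ge 3$ square layers trained on data $(X,Y)$ with the squared loss, the criterion is the following:
\begin{equation}\label{eq:data}
U^TYX^TV \ \text{ and } \ V^TXX^TV \ \text{ are diagonal for some orthogonal matrices } U,V.
\end{equation}
The proof occupies Appendices A--E of \cite{RNBU}. It passes through three lemmas, an update rule for singular values, a linear convergence theorem, and a version of the result for rectangular layers.

In this work, we prove the theorem directly from the gradient descent update, in about a page. Our contributions are the following.
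\begin{enumerate}
\item We prove that \eqref{eq:data} is necessary without following the evolution of any singular vectors (Appendix~\ref{app:nec}). The argument covers inputs $X$ of every rank.
\item We prove that \eqref{eq:data} is sufficient by a dichotomy for a map of the real line (Appendix~\ref{app:suf}). This replaces the entire convergence analysis and removes the restriction on the learning rate.
\item We show that the necessity statement is false without either of the two nondegeneracy assumptions made in the course of the original proof (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Related Work}

Alignment was established by Ji and Telgarsky \cite{JT} as a limiting property of linear networks trained for binary classification. Initializations adapted to the singular vectors of the data go back to Saxe, McClelland and Ganguli \cite{SMG}, who used them to split the dynamics into independent modes. Gidel, Bach and Lacoste-Julien \cite{GBL} studied two-layer networks under \eqref{eq:data} and under perturbations of it. Aligned gradient flows are surveyed in \cite{WA}, and stationary singular vectors for $X=I$ are described in \cite[Proposition 1]{GKW}.

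The closest work is \cite{RNBU}, which contains the only proof of the equivalence that we know. Our proof of necessity keeps two of its ideas: cancelling invertible factors in the update of a middle layer, and comparing the residuals at two times. The authors of \cite{RNBU} first work in moving coordinates to show that the outer singular vectors are constant, and then analyze the update a second time. We fix the coordinates at initialization, so that a single induction does both jobs. We also take the second time to be $t=\infty$, where the residual is zero.

For sufficiency we make all layers equal in suitable coordinates. This reduction to a scalar recursion appears in Bartlett, Helmbold and Long \cite{BHL} and in Chou, Gieshoff, Maly and Rauhut \cite[Lemma 2.1]{CGMR}. The convergence proofs in \cite{CGMR,GBL,RNBU} restrict the learning rate so that the iterates cannot overshoot their target. In \cite{RNBU}, this involves expanding a product over all subsets of the layers and bounding the resulting sum from both sides, with a further estimate for zero targets. We observe instead that overshooting need not be prevented. If some starting point overshoots, then another one lands exactly on the target.

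\section{Definition of Alignment as an Invariant of Training}

In this section, we recall the setting of \cite{RNBU} and collect the assumptions used there.

Let $W=W_d\cdots W_1$ with $W_i\in\mathbb{R}^{k\times k}$, and let $X,Y\in\mathbb{R}^{k\times n}$. We run gradient descent with learning rate $\gamma>0$ on the loss $\frac1{2n}\|Y-WX\|_F^2$. Write
\[
\eta=\gamma/n,\qquad B=YX^T,\qquad C=XX^T,\qquad R^{(t)}=B-W^{(t)}C,
\]
where the superscript counts steps. The update is
\begin{equation}\label{eq:gd}
W_i^{(t+1)}=W_i^{(t)}+\eta\,\bigl(W_d^{(t)}\cdots W_{i+1}^{(t)}\bigr)^T R^{(t)}\bigl(W_{i-1}^{(t)}\cdots W_1^{(t)}\bigr)^T .
\end{equation}
For any orthogonal matrices $Q_0,\dots,Q_d$, both the loss and \eqref{eq:gd} are preserved by the change of coordinates
\begin{equation}\label{eq:coords}
W_i\mapsto Q_i^TW_iQ_{i-1},\qquad X\mapsto Q_0^TX,\qquad Y\mapsto Q_d^TY,
\end{equation}
which sends $B$ to $Q_d^TBQ_0$ and $C$ to $Q_0^TCQ_0$.

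The following is \cite[Definition 3]{RNBU}, with $Q_i$ denoting the singular vectors shared by layers $i$ and $i+1$. As there, singular values may have either sign and appear in any order.

\begin{definition}\label{def:align}
A trajectory of \eqref{eq:gd} is \textbf{aligned} if it converges to a network with zero loss and, for all $t\ge0$,
\[
W_1^{(t)}=Q_1\Sigma_1^{(t)}{V^{(t)}}^T,\qquad
W_i^{(t)}=Q_i\Sigma_i^{(t)}Q_{i-1}^T\quad(1<i<d),\qquad
W_d^{(t)}=U^{(t)}\Sigma_d^{(t)}Q_{d-1}^T,
\]
where the $\Sigma_i^{(t)}$ are diagonal and $Q_i,U^{(t)},V^{(t)}$ are orthogonal. It is \textbf{strongly aligned} if $U^{(t)}$ and $V^{(t)}$ can be chosen independent of $t$. \textbf{(Strong) alignment is an invariant of training} if a (strongly) aligned trajectory exists.
\end{definition}

\noindent\textbf{Remarks.} We keep the two standing conventions of \cite{RNBU}. The data can be interpolated, that is, $Y=PX$ for some matrix $P$. The gradient at initialization must be nonzero, so in particular we take $X\ne0$.

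\medskip
Two more assumptions enter the proof in \cite{RNBU}. To state them, let $u_j,v_j$ be the columns of $U^{(0)},V^{(0)}$, and write $W^{(0)}=\sum_j s_ju_jv_j^T$. The initial loss is $\frac1{2n}\sum_j\|Y^Tu_j-s_jX^Tv_j\|^2$. If $X^Tv_j=0$, it does not depend on $s_j$. Otherwise the \emph{optimal value} of $s_j$ is
\[
s_j^*=\frac{u_j^TBv_j}{v_j^TCv_j}.
\]

\begin{definition}\label{def:nondeg}
An aligned trajectory is \textbf{nondegenerate} if its decompositions can be chosen so that
\begin{enumerate}
\item[(N1)] every $\Sigma_i^{(t)}$ has full rank, for all finite $t$;
\item[(N2)] no singular value starts at its optimal value: $s_j\ne s_j^*$ whenever $X^Tv_j\ne0$.
\end{enumerate}
\end{definition}

In \cite[Appendix A]{RNBU}, (N1) is invoked in the proof of Lemma 1 to cancel the factors $\Sigma_j^{(t)}$, and (N2) is assumed in the proof of Lemma 2 as a property that holds with probability one.

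\section{Alignment in Fully Connected Networks}

In this section, we first state the characterization. We then show that its assumptions are needed.

\subsection{Characterization of Alignment}

The following is \cite[Theorem 1]{RNBU}, with the assumptions of its proof written out and with an arbitrary learning rate.

\begin{theorem}\label{thm:main}
Consider a linear network with $d\ge3$ layers of size $k\times k$, trained on $(X,Y)$ under the squared loss with any learning rate $\gamma>0$. A nondegenerate aligned trajectory exists if and only if there are orthogonal matrices $U,V$ for which $U^TYX^TV$ and $V^TXX^TV$ are diagonal. Moreover, every such trajectory is strongly aligned.
\end{theorem}

We outline the argument here. The complete proof is in Appendices~\ref{app:nec} and~\ref{app:suf}.

\begin{proof}[Proof Sketch]
Choose coordinates in which the layers start diagonal. Since $W_2$ stays diagonal, so does $R$, and hence so do all the layers. The identities $R^{(0)}=(W^{(\infty)}-W^{(0)})C$ and $B=W^{(\infty)}C$ then show that $C$ and $B$ are diagonal. Conversely, if $B$ and $C$ are diagonal, start all layers at the same diagonal matrix. Each entry follows a scalar recursion, and can be started so that it either converges monotonically to its target or reaches it in one step.
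\end{proof}

In the ``if'' direction, nondegeneracy is part of the conclusion. Thus \eqref{eq:data} alone implies that alignment is an invariant of training. The same proof also handles strong alignment for rectangular layers; see Appendix~\ref{app:rect}.

\subsection{Alignment Along Degenerate Trajectories}

Definition~\ref{def:align} asks only for the existence of one initialization, so exceptional initializations cannot be discarded for having probability zero. In fact, the ``only if'' direction of \cite[Theorem 1]{RNBU} is false when read without (N1) and (N2). The following proposition, proved in Appendix~\ref{app:sharp}, shows that each of them is needed.

\begin{prop}\label{prop:sharp}
Let $d\ge3$ and $\gamma>0$. For each of (N1) and (N2), there are interpolable data violating \eqref{eq:data} that admit an aligned trajectory which has nonzero initial gradient and satisfies that one condition.
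\end{prop}

\section{Discussion}

We derived the characterization of \cite{RNBU} from the gradient descent update, using only diagonal matrices and the intermediate value theorem. No estimates are needed because the theorem asserts the existence of a trajectory and makes no claim about its speed or stability. Those are separate questions, and our argument does not address them. For small learning rates, convergence rates are given in \cite[Proposition 2]{RNBU} and \cite{CGMR}. For large learning rates, the minimizer that our trajectory reaches can be unstable \cite{NS}.

\clearpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{thm:main}: Necessity}\label{app:nec}

\begin{proof}
Take a nondegenerate aligned trajectory, and apply \eqref{eq:coords} with its matrices $Q_1,\dots,Q_{d-1}$ and with $Q_0=V^{(0)}$, $Q_d=U^{(0)}$. Now every layer is diagonal at time $0$. Since $d\ge3$, the layer $W_2$ is diagonal at all times. It suffices to show that $B$ and $C$ are diagonal in these coordinates.

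Suppose that every layer is diagonal at time $t$. By \eqref{eq:gd} and (N1), the diagonal matrix $W_2^{(t+1)}-W_2^{(t)}$ equals $R^{(t)}$ multiplied on each side by an invertible diagonal matrix. Hence $R^{(t)}$ is diagonal, and by \eqref{eq:gd} every layer is diagonal at time $t+1$. By induction, $R^{(t)}$ and all layers are diagonal for every $t$. In particular, the trajectory is strongly aligned.

The limit $W^{(\infty)}$ is therefore diagonal, and it satisfies $Y=W^{(\infty)}X$. Thus
\begin{equation}\label{eq:limit}
B=W^{(\infty)}C\qquad\text{and}\qquad R^{(0)}=DC,\qquad\text{where } D=W^{(\infty)}-W^{(0)}\text{ is diagonal.}
\end{equation}
Fix $j$. If $C_{jj}=0$, then row $j$ of $X$ vanishes, and so does row $j$ of $C$. Otherwise, (N2) gives
\[
D_{jj}C_{jj}=R^{(0)}_{jj}=(s_j^*-s_j)\,C_{jj}\ne0,
\]
so row $j$ of $C$ is $D_{jj}^{-1}$ times row $j$ of the diagonal matrix $R^{(0)}$. Hence $C$ is diagonal, and so is $B=W^{(\infty)}C$.
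\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Sufficiency}\label{app:suf}

\begin{lemma}\label{lem:scalar}
Let $\eta,c>0$ and $b\ge0$, and put $x_*=(b/c)^{1/d}$. The map
\[
g(x)=x+\eta\,x^{d-1}(b-cx^d)
\]
has an orbit of positive numbers that converges to $x_*$ and does not start at $x_*$.
\end{lemma}

\begin{proof}
A bounded monotone orbit converges to a fixed point, and the only fixed points in $[0,\infty)$ are $0$ and $x_*$. If $b=0$, then $0<g(x)<x$ for all small $x>0$, so the orbit of such a point decreases to $0=x_*$.

Let $b>0$. If $g(x)=x_*$ for some $x\in(0,x_*)$, start at that point. If not, then since $g(0)=0$, the intermediate value theorem gives $g(x)<x_*$ on all of $(0,x_*)$. Also $g(x)>x$ on this interval, so every orbit starting in it increases to $x_*$.
\end{proof}

\begin{proof}[Proof of sufficiency]
Assume \eqref{eq:data}, and change the signs of columns of $U$ so that $U^TBV$ is nonnegative. After applying \eqref{eq:coords} with $Q_0=V$, $Q_d=U$ and the other $Q_i=I$, we have $B=\diag(b_j)$ and $C=\diag(c_j)$ with $b_j,c_j\ge0$.

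Initialize all layers at the same matrix $\diag(x_j)$. By \eqref{eq:gd}, they remain equal and diagonal, and the entries evolve independently by
\[
x_j\mapsto x_j+\eta\,x_j^{d-1}(b_j-c_jx_j^d).
\]
If $c_j>0$, choose the initial $x_j$ by Lemma~\ref{lem:scalar}. If $c_j=0$, then row $j$ of $X$ vanishes, so $b_j=0$ and we take the constant orbit $x_j=1$. All entries stay positive, and initially $s_j=x_j^d\ne b_j/c_j$ whenever $c_j>0$. This gives (N1) and (N2). It also gives a nonzero initial gradient, since $X\ne0$ implies that some $c_j$ is positive.

The layers converge, and $R^{(\infty)}=0$. The limiting error $E=Y-W^{(\infty)}X=(P-W^{(\infty)})X$ satisfies $EE^T=R^{(\infty)}(P-W^{(\infty)})^T=0$. Hence the limit has zero loss.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The remaining appendices are not needed for it.

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

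\begin{proof}
Suppose that $X$ is invertible and $Y=PX$. Then \eqref{eq:data} makes $U^TPV=(U^TBV)(V^TCV)^{-1}$ diagonal, so $P^TP$ commutes with $C$. We give two examples in which these matrices do not commute. Let
\[
H=H^T=H^{-1}=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
\]
If $a\ne a'$, then $H\diag(a,a')H$ is not diagonal, so it does not commute with $\diag(1,4)$.

\medskip\noindent
\textbf{An example satisfying (N1).} Let $k=3$, $X=\diag(1,1,2)$ and $P=1\oplus M$, where $M=\diag(1,2)H$ and $\oplus$ denotes the block diagonal sum. By the above, \eqref{eq:data} fails. Consider layers of the form
\[
W_1=x\oplus M,\qquad W_2=\dots=W_d=x\oplus I_2 .
\]
Here $R=(1-x^d)\oplus0$, so \eqref{eq:gd} preserves this form and sends $x$ to $x+\eta x^{d-1}(1-x^d)$. Choose the initial $x$ by Lemma~\ref{lem:scalar} with $b=c=1$. The initial gradient is nonzero, the layers stay invertible, and $W^{(t)}\to P$. The trajectory is strongly aligned, with $U^{(t)}=Q_i=I$ and $V^{(t)}=1\oplus H$.

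\medskip\noindent
\textbf{An example satisfying (N2).} Let $k=2$, $X=\diag(1,2)$ and $P=\diag(1,0)H$. Again \eqref{eq:data} fails. We start the last layer at zero, as in \cite{WWM}, and set
\[
W_1^{(0)}=\alpha P,\qquad W_2^{(0)}=\dots=W_{d-1}^{(0)}=I,\qquad W_d^{(0)}=0,\qquad\text{where }\alpha=\sqrt{2/(5\eta)}.
\]
The first step changes only $W_d$, which becomes $\eta\alpha PCP^T=\diag(1/\alpha,0)$. Thus $W^{(1)}=P$, and the layers do not move again. The trajectory is aligned with $Q_i=I$, $V^{(t)}=H$, and $U^{(t)}=I$ for $t\ge1$. Since $W_d^{(0)}=0$, we may take $U^{(0)}=H$. Then $s_1=s_2=0$, while
\[
H^TBH=\frac1{2\sqrt2}\begin{bmatrix}5&-3\\5&-3\end{bmatrix}
\]
shows that $s_1^*$ and $s_2^*$ are nonzero.
\end{proof}

\subsection{Extension of Theorem \ref{thm:main} to Rectangular Layers}\label{app:rect}

Let $W_i\in\mathbb{R}^{k_i\times k_{i-1}}$ and $r=\min(k_0,\dots,k_d)$. In this appendix, we call a strongly aligned trajectory nondegenerate if the first $r$ diagonal entries of each $\Sigma_i^{(0)}$ are nonzero and (N2) holds for $j\le r$.

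\begin{theorem}\label{thm:rect}
For any $\gamma>0$, a nondegenerate strongly aligned trajectory exists if and only if there are orthogonal matrices $U,V$ such that
\[
U^TBV=\begin{bmatrix}\Lambda'&0\\0&0\end{bmatrix}
\qquad\text{and}\qquad
V^TCV=\begin{bmatrix}\Lambda&0\\0&A\end{bmatrix},
\]
where $\Lambda,\Lambda'$ are diagonal $r\times r$ matrices and $A$ is arbitrary.
\end{theorem}

This corresponds to \cite[Theorem 4]{RNBU}. That statement also allows a nonzero lower right block in $U^TBV$, but zero training error forces this block to vanish in the coordinates of the trajectory.

\begin{proof}
Given the trajectory, use \eqref{eq:coords} to make all layers diagonal at all times. For $j\le r$, row $j$ of the diagonal matrix $W_1^{(1)}-W_1^{(0)}$ is a nonzero multiple of row $j$ of $R^{(0)}$. The argument following \eqref{eq:limit} then shows that the first $r$ rows of $C$ vanish off the diagonal. By symmetry, $C$ has the stated form. So does $B=W^{(\infty)}C$, because only the first $r$ diagonal entries of $W^{(\infty)}$ can be nonzero.

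For the converse, we may assume $\Lambda\ne0$. Indeed, if $\Lambda=0$ then $B=0$, and we may replace $V$ by an eigenbasis of $C$ whose first eigenvalue is positive. Now use the construction of Appendix~\ref{app:suf} for the first $r$ diagonal entries of each layer, and set all other entries to zero. The matrix $R^{(t)}$ is supported on its first $r$ diagonal entries, so the other entries of the layers stay zero. The rest of the proof is unchanged.
\end{proof}

\end{document}
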